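# The Critical Radius of Distributionally Robust Polynomial Optimization with Signed Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Mevissen, Ragnoli and Yu make polynomial optimization robust over an $L_2$-ball of degree-$d$ polynomial densities that may take negative values. We determine when this makes an easy problem hard. Fix such a ball, and assume that it contains the degree-$d$ projection of some probability density. Consider nonnegative losses on a polytope that are convex quadratic in the decision and of degree at most $d$ in the uncertain parameter. Up to a critical radius, the first semidefinite relaxation is exact. At every larger radius, the problem is NP-hard and relaxations of linear order fail. We also identify the best polynomial-time approximation ratio, assuming P ≠ NP. For balls centered at the uniform density, the infimum of the critical radius over all convex supports, in all dimensions, is asymptotic to $\frac{16}{27\sqrt3}(2\pi d)^{3/4}3^{-d}$ in the volume-normalized norm. The proof shows that 3 is the optimal exponential base in Bourgain's $L_1$–$L_2$ inequality for polynomials on convex bodies.

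## 1 Introduction

Protection against an uncertain distribution is most useful when it has little computational cost. Mevissen, Ragnoli and Yu [1] obtain it by estimating a density with a polynomial and taking the worst case over a ball of polynomials around the estimate. They do not require these polynomials to be nonnegative. The robust counterpart is then again a polynomial optimization problem, and in this sense it is no harder than the original.

This conclusion concerns a class that is already NP-hard. A stronger guarantee would say that easy problems stay easy. We show exactly how far such a guarantee extends. Each support, degree and estimate has a *critical radius*. Up to that radius, convex problems remain convex. Beyond it, the robust counterparts of convex quadratic programs are NP-hard to approximate, provided that the ball contains the projection of a true density. This happens even with one uncertain parameter. A worst case over true densities preserves convexity at every radius, so the hardness is caused by omitting nonnegativity.

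Our tools come from complexity theory and from convex geometry. The first give matching upper and lower bounds on approximation. The second show that, for convex supports and estimates bounded away from zero, the critical radius has a lower bound that is independent of the dimension. For the uniform estimate, we find the exact asymptotics of this bound in the degree.

Section 2 sets up the model, and Section 3 reviews earlier work. Section 4 gives the complexity on both sides of the critical radius. Section 5 computes the worst-case critical radius over convex supports. Section 6 translates the results into sample sizes. The proofs are collected in Appendix A.

## 2 Problem statement

Let $S\subset\mathbb R^n$ be compact with nonempty interior, let $\mu$ be the uniform probability measure on $S$, and let $d\geqslant1$. All densities are taken with respect to $\mu$. Write

$$\langle f,p\rangle=\int fp\,d\mu,\qquad \|p\|=\langle p,p\rangle^{1/2},\qquad \sigma(p)=\|p-\langle 1,p\rangle\|.$$

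Let $1,\pi_1,\dots,\pi_D$ be an orthonormal basis of the space $\mathbb R[z]_d$ of polynomials of degree at most $d$. Thus $D=\binom{n+d}{d}-1$.

Given an estimate $\widehat f\in\mathbb R[z]_d$ with $\langle\widehat f,1\rangle=1$, the uncertainty set of [1, Section 4] is

$$\mathfrak D=\{f\in\mathbb R[z]_d:\ \langle f,1\rangle=1,\ \|f-\widehat f\|\leqslant\rho\}.$$

The radius $\varepsilon$ in [1] refers to Lebesgue measure, so $\rho=\varepsilon\sqrt{\operatorname{vol}S}$. By the Cauchy–Schwarz inequality, the worst-case expectation of $p\in\mathbb R[z]_d$ is

$$R(p):=\max_{f\in\mathfrak D}\langle f,p\rangle=\langle\widehat f,p\rangle+\rho\,\sigma(p).\tag{1}$$

Allowing densities of higher degree would not change (1). Throughout, the loss $h(x,z)$ is a polynomial of degree at most $d$ in $z$, and $h_x=h(x,\cdot)$. The robust problem is

$$(\mathrm{DRO})\qquad V^\star=\min_{x\in X}R(h_x).\tag{2}$$

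A *convex instance* consists of a nonempty rational polytope $X\subset\mathbb R^m$, given by inequalities, and a loss with rational coefficients

$$h(x,z)=x^\top Q(z)x+l(z)^\top x+c(z),$$

such that $Q(z)\succeq0$ on $S$ and $h\geqslant0$ on $X\times S$. Under any probability distribution on $S$, the nominal problem is a convex quadratic program. In complexity statements, $\mathfrak D$ is fixed and the convex instance is the input. An algorithm has *ratio* $\beta$ if it always returns $x\in X$ with $R(h_x)\leqslant\beta V^\star$.

Let $\mathcal P$ be the cone of polynomials in $\mathbb R[z]_d$ that are nonnegative on $S$. The *critical radius* is

$$\rho^\star=\inf\left\{\frac{\langle\widehat f,u\rangle}{\sigma(u)}:\ u\in\mathcal P\text{ nonconstant}\right\}.\tag{3}$$

**Example 2.1** (One uncertain parameter)**.** Let $S=[-1,1]$, $d=2$ and $\widehat f=1$. The cone $\mathcal P$ is generated by $1$, $1-z^2$ and the squares $(z-a)^2$. Since $\sigma$ is subadditive, it suffices to test these generators. The ratio $\sigma(u)^2/\langle1,u\rangle^2$ equals $1/5$ for $1-z^2$. For a square it equals $(4/45+4a^2/3)/(a^2+1/3)^2$, whose maximum is $5/4$, attained at $a^2=1/5$. Hence $\rho^\star=2/\sqrt5$, which is $\varepsilon=\sqrt{2/5}$ in the units of [1].

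**Example 2.2** (Balls of nonnegative functions)**.** One could justify omitting nonnegativity by choosing $\rho$ so small that it holds automatically. For $\widehat f=1$,

$$\min_{f\in\mathfrak D}f(z)=1-\rho\Big(\sum_i\pi_i(z)^2\Big)^{1/2}.$$

The sum has mean $D$, so this approach requires $\rho\leqslant D^{-1/2}$. That bound tends to zero with the dimension. Section 5 shows that, on convex supports, $\rho^\star$ does not.

## 3 The results in context

De Klerk, Kuhn and Postek [2] remark that the omission of nonnegativity in [1] may be justified at small radii. They do not quantify this, and their own model uses sum-of-squares densities. Later semidefinite methods, such as [3, 4], also optimize over true probability measures.

Formula (1) is a mean–standard-deviation criterion. Criteria of this kind are well known not to be monotone, and the idea of replacing one by its monotone envelope appears in Maccheroni et al. [5]. Ahmed [6] proves NP-hardness of mean–variance stochastic programming when the distribution is part of the input. Duchi and Namkoong [7] use a $\chi^2$-ball as a convex substitute for variance regularization. Our results give the exact hardness threshold and the exact approximation ratio for each fixed ball.

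Our lower bounds start from the results of Håstad [8], Grigoriev [9] and Schoenebeck [10] on linear equations. They pass through the maximization of a convex quadratic over a polytope, a standard source of hardness (see [11]). We claim no novelty for that step.

Section 5 concerns moment comparison for polynomials on convex bodies. Bourgain [12] proved that their $L_1$ and $L_2$ norms are comparable independently of the dimension. Bounds of the form $C^d$ follow from [13, 14, 15], and we take from these works the idea of localizing to one dimension. Murawski [16] identifies the extremal distributions for linear polynomials. To our knowledge, neither the optimal base $C$ nor the asymptotic constant for nonnegative polynomials was known.

## 4 The two sides of the critical radius

### 4.1 Solving the DRO at small radii

**Theorem 4.1.** *Suppose that $\rho\leqslant\rho^\star$.*

(i) *If $h(\cdot,z)$ is convex for each $z\in S$, then $x\mapsto R(h_x)$ is convex.*

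(ii) *$R(p)\leqslant\max_S p$ for every $p\in\mathbb R[z]_d$.*

(iii) *For every convex instance,*

$$V^\star=\min\big\{R\big(\operatorname{tr}(QY)+l^\top x+c\big):\ x\in X,\ Y\succeq xx^\top\big\},\tag{4}$$

*and the $x$-part of every minimizer of (4) solves (2).*

*If $\rho>\rho^\star$, then (i) and (ii) both fail.*

Problem (4) is a semidefinite program (SDP) with one matrix inequality of size $m+1$ and one second-order cone constraint. Property (ii) says that the model is no more conservative than classical robust optimization. It is lost at the same radius as convexity.

### 4.2 Hardness at large radii

**Assumption 4.1.** The set $\mathfrak D$ contains the projection $g^*$ of some probability density on $S$. That is, $g^*\in\mathbb R[z]_d$ has the same moments as this density up to degree $d$.

This holds whenever the ball covers the projection of the true density, which is the consistency requirement of [1, Section 4.2]. It always holds if $\widehat f\geqslant0$ on $S$. Under this assumption, define

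$$\alpha=\sup\left\{\frac{R(p)}{R(q)}:\ p,q\in\mathbb R[z]_d,\ \ 0\leqslant p\leqslant q\text{ on }S,\ \ q\neq0\right\}.$$

**Theorem 4.2.** *Fix $\mathfrak D$ satisfying Assumption 4.1. Then $1\leqslant\alpha<\infty$, and $\alpha>1$ if and only if $\rho>\rho^\star$. On convex instances:*

(i) *For every $\beta>\alpha$, there is a polynomial-time algorithm with ratio $\beta$.*

(ii) *For every $1\leqslant\beta<\alpha$, achieving ratio $\beta$ is NP-hard.*

For the uniform estimate, the ratio has a closed form in the limit of large degree.

**Proposition 4.3.** *Let $\widehat f=1$. Then $\alpha\leqslant\frac12\big(1+\sqrt{1+\rho^2}\big)$. For fixed $S$ and $\rho$, the ratio $\alpha$ converges to this bound as $d\to\infty$.*

### 4.3 Order of the SDP relaxations

The convergence guarantee in [1] is asymptotic, and its rate is left open there. We give a lower bound that needs no complexity assumption.

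A *reformulation* is a finite list of polynomials $g_0,g_1,\dots$ in the coefficients of $p$ and in auxiliary variables $w$, such that

$$R(p)=\inf_w\{g_0(p,w):\ g_i(p,w)\succeq0\text{ for }i\geqslant1\}\qquad\text{for all }p\in\mathbb R[z]_d.$$

The constraints may be scalar or symmetric-matrix valued. Dualizing the inner maximization, as in [1], gives a reformulation once the denominator is cleared with an epigraph variable.

Substituting $p=h_x$ and adding the constraints of $X$ gives a polynomial optimization problem in $(x,w)$. Let $\mathrm{SDP}_r$ be its moment relaxation of order $r$ [17, 18]. It minimizes $\Lambda(g_0)$ over linear functionals $\Lambda$ on polynomials of degree at most $2r$, subject to $\Lambda(1)=1$ and positive semidefinite moment and localizing matrices. Writing $\sigma(p)\leqslant w$ as a linear matrix inequality gives a reformulation for which $\mathrm{SDP}_1$ is equivalent to (4).

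**Theorem 4.4.** *Suppose that Assumption 4.1 holds and $\rho>\rho^\star$. Fix a reformulation and $1\leqslant\beta<\alpha$. There are $c_0>0$ and convex instances with arbitrarily large $m$ such that*

$$\inf\mathrm{SDP}_r<V^\star/\beta$$

*for every order $r\leqslant c_0m$ at which the relaxation is defined. This remains true after adding $\sum_i x_i^2\leqslant m$ and $\sum_i w_i^2\leqslant W$, for any sufficiently large constant $W$.*

The order needed for (4) and its refinements therefore jumps from one to $\Omega(m)$ at the critical radius.

## 5 The critical radius on convex supports

Define

$$\kappa(S,d)=\max_{u\in\mathcal P\setminus\{0\}}\frac{\sigma(u)}{\langle1,u\rangle},\qquad \kappa_d=\sup\{\kappa(S,d):\ n\geqslant1,\ S\subset\mathbb R^n\text{ a convex body}\}.$$

If $\widehat f=1$, then $\rho^\star=1/\kappa(S,d)$. More generally, $0\leqslant b\leqslant\widehat f\leqslant B$ on $S$ implies $b\leqslant\rho^\star\kappa(S,d)\leqslant B$.

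**Theorem 5.1.**

(i) *As $d\to\infty$,*

$$\kappa_d^2\sim J_d:=\frac{3^7}{2^8}\,\frac{9^d}{(2\pi d)^{3/2}}.$$

*The same holds if the supremum is restricted to simplices.*

(ii) *$\kappa_1=1$ and $\displaystyle\kappa_2=\frac{2\sqrt{1+2^{2/3}}}{1+(2^{1/3}-1)^2}=3.013\ldots$*

(iii) *Let $C_d$ be the least constant such that $\|p\|\leqslant C_d\int|p|\,d\mu$ for all convex bodies and all polynomials of degree at most $d$, of any sign. Then $C_d=\Omega(d^{-3/4}3^d)$ and $C_d=O(d^{3/4}3^d)$. In particular, $C_d^{1/d}\to3$.*

Together with Section 4, this gives the following.

**Corollary 5.2.** *Let $\widehat f=1$. If $\rho\leqslant1/\kappa_d$, then (i)–(iii) of Theorem 4.1 hold on every convex body in every dimension. If $\rho>1/\kappa_d$, there is a convex body on which convex instances of (2) are NP-hard to approximate within some constant greater than one. The threshold is $1$ for $d=1$, is $0.3318\ldots$ for $d=2$, and satisfies*

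$$\frac1{\kappa_d}\sim\frac{16}{27\sqrt3}\,(2\pi d)^{3/4}\,3^{-d}.$$

*Remark* 1. The critical radius is also exponentially small on high-dimensional cubes, the natural domain of the Legendre estimator. Let $H_k$ be the Hermite polynomial of degree $k=\lfloor d/2\rfloor$, normalized in Gaussian $L_2$. Its fourth Gaussian moment has order $9^k/k$ [19]. Apply the convergence of moments in the central limit theorem to $u=H_k(\sqrt{3/n}\sum_i z_i)^2$. This gives $\sup_n\kappa([-1,1]^n,d)=\Omega(3^{d/2}/\sqrt d)$.

## 6 Application to the choice of sample size

Let $\xi_1,\dots,\xi_N$ be i.i.d. with density $f^*$, where $0<b\leqslant f^*\leqslant B$. The orthogonal series estimate $\widehat f_N\in\mathbb R[z]_d$ is defined by

$$\langle\widehat f_N,p\rangle=\frac1N\sum_{i=1}^Np(\xi_i)\qquad\text{for all }p\in\mathbb R[z]_d.$$

On the cube, this is the Legendre estimate of [1]. A second-moment argument, like the one used there, shows that the radius

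$$\rho_N=\sqrt{BD/(\delta N)}$$

covers the projection of $f^*$ with probability at least $1-\delta$.

**Corollary 6.1.** *Let $\mathfrak D$ have center $\widehat f_N$ and radius $\rho_N$, and let $\kappa=\kappa(S,d)$.*

(i) *If $N\geqslant4B\kappa^2D/(b^2\delta)$, then with probability at least $1-\delta$, Assumption 4.1 holds and $\rho_N\leqslant\rho^\star$.*

(ii) *If $N<\kappa^2(\sqrt D-1)^2/(B\delta)$, then with probability at least $1-2\delta$, Assumption 4.1 holds and $\rho_N>\rho^\star$.*

For fixed $b,B,\delta$ and $D\geqslant2$, the model thus passes from NP-hard to convex at a sample size of order $\kappa^2D$. On convex supports and at fixed degree, $O(D)$ samples suffice. The pointwise condition of Example 2.2 would ask for order $D^2$. On the worst convex supports, the factor multiplying $D$ has order $9^dd^{-3/2}$.

## 7 Discussion

The signed ball of [1] preserves convexity precisely up to the radius (3). Past that radius, and under Assumption 4.1, the best polynomial-time ratio is approached by discarding the members of the ball that give a negative expectation to some nonnegative polynomial. For convex losses, this restriction is what keeps the problem tractable.

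The hardness statements are worst-case results over losses. The algorithm in Theorem 4.2 has constants that depend on the fixed ball and on $\beta$.

Two questions remain. The exponential base for cubes lies between $\sqrt3$ and $3$, and we have not determined it. We also do not know whether the exponential distribution is exactly extremal in each degree $d\geqslant3$. We prove this only asymptotically.

## A Proofs

Let $\mathcal P^*=\{f\in\mathbb R[z]_d:\langle f,u\rangle\geqslant0\text{ for all }u\in\mathcal P\}$.

*Proof of Theorem 4.1.* We have $\min_{f\in\mathfrak D}\langle f,u\rangle=\langle\widehat f,u\rangle-\rho\sigma(u)$. Hence $\rho\leqslant\rho^\star$ if and only if $\mathfrak D\subseteq\mathcal P^*$. In that case $R$ is monotone: $p\leqslant q$ on $S$ implies $R(p)\leqslant R(q)$.

Part (i) follows because $R$ is monotone and convex. Part (ii) follows by comparing $p$ with the constant $\max_Sp$. For (iii), a feasible pair satisfies $\operatorname{tr}(Q(z)Y)\geqslant x^\top Q(z)x$ on $S$. Its objective is therefore at least $R(h_x)$, with equality when $Y=xx^\top$.

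If $\rho>\rho^\star$, choose $u\in\mathcal P$ with $\langle\widehat f,u\rangle<\rho\sigma(u)$, scaled so that $u\leqslant1$ on $S$. Then

$$R(1-u)=1-\langle\widehat f,u\rangle+\rho\sigma(u)>1=R(1).\tag{5}$$

So (ii) fails. The loss $1-u(z)+x^2u(z)$ is convex in $x\in\mathbb R$, but its robust objective is larger at $0$ than at $\pm1$. So (i) fails. $\square$

For the lower bounds, let $\mathcal E$ be a system of linear equations over a fixed finite abelian group $\Gamma$, each in at most three unknowns. Let $\operatorname{val}(\mathcal E)$ be the largest fraction of the equations that one assignment satisfies.

Introduce a coordinate $x_{v,g}$ for each unknown $v$ and each $g\in\Gamma$. Introduce a coordinate $x_{C,a}$ for each equation $C$ and each satisfying assignment $a$ of its unknowns. Let $X$ be the polytope

$$x\geqslant0,\qquad\sum_gx_{v,g}=1,\qquad\sum_ax_{C,a}\leqslant1,\qquad x_{C,a}\leqslant x_{v,a(v)}\quad(v\text{ in }C),\tag{6}$$

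and define the convex quadratic

$$t(x)=\frac1{|\mathcal E|}\sum_{C,a}x_{C,a}^2.$$

**Lemma A.1.** $\operatorname{val}(\mathcal E)\leqslant\max_Xt\leqslant\sqrt{\operatorname{val}(\mathcal E)}$.

*Proof.* The indicator vector of an assignment lies in $X$, and there $t$ is the fraction of satisfied equations.

Conversely, given $x\in X$, draw each unknown $v$ independently from $(x_{v,g})_g$. Equation $C$ holds with probability at least $\sum_ax_{C,a}^3$. By Cauchy–Schwarz and $\sum_ax_{C,a}\leqslant1$, this is at least $(\sum_ax_{C,a}^2)^2$. Averaging over $C$ and applying Jensen's inequality gives $\operatorname{val}(\mathcal E)\geqslant t(x)^2$. $\square$

*Proof of Theorem 4.2.* A nonzero polynomial vanishes only on a null set, so $\langle g^*,p\rangle>0$ on $\mathcal P\setminus\{0\}$. By compactness, there is $c_1>0$ with

$$\langle g^*,p\rangle\geqslant c_1\|p\|\qquad(p\in\mathcal P).\tag{7}$$

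If $0\leqslant p\leqslant q$, then $R(q)\geqslant\langle g^*,q\rangle\geqslant c_1\|p\|$, whereas $R(p)\leqslant(\|\widehat f\|+\rho)\|p\|$. Thus $\alpha<\infty$. Taking $p=q$ gives $\alpha\geqslant1$. Monotonicity gives $\alpha=1$ when $\rho\leqslant\rho^\star$, and (5) gives $\alpha>1$ otherwise.

(i): Since $\mathfrak D$ is compact and convex, the minimax theorem gives

$$R^\downarrow(p):=\inf_{u\in\mathcal P}R(p+u)=\max_{f\in\mathfrak D\cap\mathcal P^*}\langle f,p\rangle.$$

For $p\in\mathcal P$, it follows that

$$c_1\|p\|\leqslant R^\downarrow(p)\leqslant R(p)\leqslant\alpha R^\downarrow(p).$$

By (7), $g^*$ is an interior point of $\mathcal P^*$. Hence the elements with rational moments are dense in $\mathcal P^*$. Fix a rational $\gamma\in(0,1)$. Choose a finite set $F$ of such elements within Hausdorff distance $\gamma c_1$ of $\mathfrak D\cap\mathcal P^*$. This set does not depend on the instance.

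The function $G(x)=\max_{f\in F}\langle f,h_x\rangle$ satisfies

$$(1-\gamma)R^\downarrow(h_x)\leqslant G(x)\leqslant(1+\gamma)R^\downarrow(h_x)\qquad(x\in X).$$

Each $\langle f,h_x\rangle$ is a rational quadratic that is nonnegative on $X$. It is convex because $y^\top Q(\cdot)y\in\mathcal P$ for every $y\in\mathbb R^m$.

Minimize the average of these quadratics exactly, which takes polynomial time [20], and call the minimum $v_0$. Then $v_0\leqslant\min_XG$. If $v_0=0$, the minimizer has $G=0$. Otherwise, minimize $G$ over $X$ to additive accuracy $\gamma v_0$ by the ellipsoid method. In both cases we obtain $x\in X$ with $G(x)\leqslant(1+\gamma)\min_XG$. Therefore

$$R(h_x)\leqslant\alpha\,\frac{(1+\gamma)^2}{1-\gamma}\,V^\star,$$

and a small enough $\gamma$ gives ratio $\beta$.

(ii): Choose $p,u\in\mathcal P$ with $R(p)>\beta R(p+u)$. After adding small positive constants and rounding, we may assume that their coefficients are rational. The function $\varphi(s)=R(p+su)$ is continuous, so there is a rational $\gamma\in(0,1/2)$ with

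$$\min_{[0,\gamma]}\varphi>\beta\max_{[1-\gamma,1]}\varphi.\tag{8}$$

Håstad's theorem [8] states that, for each nontrivial finite abelian group $\Gamma$ and each small $\eta>0$, it is NP-hard to distinguish $\operatorname{val}(\mathcal E)\geqslant1-\eta$ from $\operatorname{val}(\mathcal E)\leqslant1/|\Gamma|+\eta$. For a large enough fixed $\Gamma$, it is thus NP-hard to distinguish $\operatorname{val}(\mathcal E)\geqslant1-\gamma$ from $\operatorname{val}(\mathcal E)\leqslant\gamma^2$.

Consider the convex instance with the polytope (6) and the loss

$$h(x,z)=p(z)+t(x)u(z).\tag{9}$$

Its robust objective is $\varphi(t(x))$. In the first case, Lemma A.1 gives $V^\star\leqslant\max_{[1-\gamma,1]}\varphi$. By (8), an algorithm with ratio $\beta$ must then return a point with $t(x)>\gamma$. In the second case, $t\leqslant\gamma$ on all of $X$. Evaluating $t$ at the output distinguishes the two cases. $\square$

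*Proof of Proposition 4.3.* Let $0\leqslant p\leqslant q$, and let $f\in\mathfrak D$ attain $R(p)$. Put $f_+=\max(f,0)$. Since $\|f\|^2\leqslant1+\rho^2$,

$$1\leqslant s:=\int f_+\,d\mu=\frac{1+\int|f|\,d\mu}{2}\leqslant\frac{1+\sqrt{1+\rho^2}}2.$$

The function $g=f_+/s$ has integral one and $\|g\|\leqslant\|f\|$, so $\|g-1\|\leqslant\rho$. By Cauchy–Schwarz, $\langle g,q\rangle\leqslant R(q)$. Hence $R(p)\leqslant\langle f_+,q\rangle\leqslant sR(q)$.

For the limit, take $q=1$. By the density of continuous functions and the Stone–Weierstrass theorem, the indicator of a set of measure $\theta$ is an $L_2$-limit of polynomials with $0\leqslant p\leqslant1$ on $S$. Therefore $\liminf_d\alpha\geqslant\theta+\rho\sqrt{\theta(1-\theta)}$. The maximum over $\theta\in[0,1]$ is the stated bound. $\square$

*Proof of Theorem 4.4.* We use the following theorem of [9, 10]. Fix $\Delta>0$. Draw $\Delta K$ independent equations over $\mathbb F_2$ in $K$ unknowns, each with a uniform triple of unknowns and a uniform right-hand side. There is $c_2>0$ such that, with probability $1-o(1)$, there is a linear functional $\widetilde{\mathbb E}$ on the real functions on $\{0,1\}^K$ of degree at most $c_2K$ with

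$$\widetilde{\mathbb E}1=1,\qquad\widetilde{\mathbb E}g^2\geqslant0,\qquad\widetilde{\mathbb E}\big(g\,1_{[C\text{ violated}]}\big)=0\ \text{ for every equation }C.$$

The second condition holds for $\deg g\leqslant c_2K/2$, and the third for $\deg g\leqslant c_2K-3$.

Take $p,u,\gamma$ as in (8). Choose $s$ with $2^{1-s}\leqslant\gamma^2$, and put $\Delta=s4^s$. Draw a random system $\mathcal E$ of $\Delta K$ equations over $\Gamma=\mathbb F_2^s$ in the same way. Hoeffding's inequality and a union bound over assignments give

$$\mathbb P\big(\operatorname{val}(\mathcal E)>2^{1-s}\big)\leqslant2^{sK}e^{-2sK}=o(1).$$

Each of the $s$ coordinates of $\mathcal E$ is a random system over $\mathbb F_2$. For large $K$, we can therefore fix $\mathcal E$ with $\operatorname{val}(\mathcal E)\leqslant\gamma^2$ for which all $s$ functionals exist. The instance (6), (9) has $m=\Theta(K)$ and $V^\star\geqslant\min_{[0,\gamma]}\varphi$.

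Let $\widetilde{\mathbb E}$ now be the tensor product of the $s$ functionals. It acts on functions of degree at most $c_2K$ in each of the $s$ blocks of bits. It is nonnegative on squares, because a tensor product of positive semidefinite forms is positive semidefinite. Within the degree bounds, it also annihilates multiples of $1_{[C\text{ violated}]}$. To see this, split that indicator according to the first violated coordinate.

By (8), the reformulation of $R(p+u)$ has a feasible point $w_0$, independent of $K$, with

$$\beta g_0(p+u,w_0)<\min_{[0,\gamma]}\varphi.$$

Let $6r\leqslant c_2K$. Define $\Lambda$ by setting $w=w_0$, replacing each coordinate of $x$ by the indicator of the assignment that labels it, and applying $\widetilde{\mathbb E}$. These indicators have degree at most three in each block. So $\Lambda$ is defined up to degree $2r$, and its moment matrix is positive semidefinite. It remains to check the constraints.

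- The equations in (6) hold identically. The slack of each inequality in (6) becomes a $\{0,1\}$-valued function, which is its own square. The corresponding localizing matrices are thus positive semidefinite.
- The polynomial $m-\sum_ix_i^2$ becomes $\sum_i(1-x_i)^2$. The bound on $w$ holds at $w_0$ when $W$ is large.
- Each $g_i(h_x,w_0)$ is a polynomial in $t(x)$, so it equals $g_i(p+u,w_0)$ plus a multiple of $1-t(x)$. The function $1-t$ becomes the average of the violation indicators, so $\Lambda$ annihilates its multiples of degree at most $2r$. For $i\geqslant1$, the localizing matrix is therefore the Kronecker product of $g_i(p+u,w_0)\succeq0$ with a moment matrix.

Hence $\Lambda$ is feasible. Its objective value is $g_0(p+u,w_0)<V^\star/\beta$. $\square$

For Theorem 5.1 we need estimates on the half-line. Write $d=2k+a$ with $a\in\{0,1\}$, and put $\nu=d+1$ and $T_d=2.1\nu$. Let $\ell_0,\ell_1,\dots$ be the orthonormal Laguerre polynomials for the weight $z^ae^{-z}$, with positive leading coefficients. Define

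$$\mathcal G_d=\{z^aA(z)^2:\deg A\leqslant k\},\qquad M_d(z)=z^a\sum_{j=0}^k\ell_j(z)^2.$$

**Lemma A.2.** *As $d\to\infty$:*

(a) $\int_{T_d}^\infty M_d\,e^{-z}dz=o(1)$.

(b) $\int_{T_d}^\infty M_d^2\,e^{-z}dz\leqslant(1+o(1))J_d$.

(c) $\int_{T_d}^\infty M_d\,e^{-z/2}dz=O(3^dd^{-1/2})$.

(d) *There are $p_d\in\mathcal G_d$ with $\int_0^\infty p_de^{-z}dz=1$ and $\int_0^\infty p_d^2e^{-z}dz\geqslant(1-o(1))J_d$.*

*Proof.* Put $z=\nu(1+\cosh\theta)$ with $\theta>0$.

*Ratios.* The Laguerre recurrence is

$$z\ell_j=b_{j+1}\ell_{j+1}+(2j+1+a)\ell_j+b_j\ell_{j-1},\qquad b_j=\sqrt{j(j+a)}.$$

The ratios $r_j=\ell_{j-1}(z)/\ell_j(z)$ satisfy $r_0=0$ and

$$r_{j+1}=\frac{b_{j+1}}{z-(2j+1+a)-b_jr_j}.$$

For $j<k$ we have $b_j\leqslant b_{j+1}\leqslant\nu/2$ and $2j+1+a\leqslant\nu$. If $0\leqslant r_j\leqslant e^{-\theta}$, the denominator is therefore at least $\nu e^\theta/2$. By induction, $\ell_j(z)>0$ and $0\leqslant r_j\leqslant e^{-\theta}$ for all $j\leqslant k$. Consequently,

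$$M_d(z)\leqslant\frac{z^a\ell_k(z)^2}{1-e^{-2\theta}}.\tag{10}$$

Let $\Theta$ be the compact interval on which $1.1\leqslant\cosh\theta\leqslant19$. It corresponds to $T_d\leqslant z\leqslant20\nu$. When $k-j$ is bounded, the recurrence reads $r_{j+1}=(2\cosh\theta-r_j)^{-1}+O(1/d)$, uniformly on $\Theta$. The limiting map contracts $[0,e^{-\theta}]$ with Lipschitz constant $e^{-2\theta}$ and fixes $e^{-\theta}$. Hence, for each fixed $i$,

$$\ell_{k-i}(z)/\ell_k(z)\to e^{-i\theta}\qquad\text{uniformly on }\Theta.\tag{11}$$

*The range $z\geqslant20\nu$.* For $j\leqslant k$, the zeros of $\ell_j$ lie in $(0,2\nu]$, and its leading coefficient is at most $1/j!$. So $0<\ell_j(z)\leqslant z^j/j!\leqslant8^je^{z/8}$, which gives $M_d(z)\leqslant\nu z8^de^{z/4}$. This range contributes $o(1)$ to each of (a)–(c).

*The range $\Theta$.* In our normalization, the Plancherel–Rotach formula [21, Theorem 8.22.8(b)] states that, uniformly on $\Theta$,

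$$z^a\ell_k(z)^2e^{-z}=(1+O(1/d))\,\frac{e^{\nu(\theta-\sinh\theta)}}{2\pi\nu\sinh\theta}.\tag{12}$$

Also, $dz=\nu\sinh\theta\,d\theta$. Since $\theta-\sinh\theta$ has a negative maximum on $\Theta$, (10) and (12) give (a).

Next, let $\psi(\theta)=1+\cosh\theta+2\theta-2\sinh\theta$. Then

$$\psi'(\theta)=2\sinh(\theta/2)\big(\cosh(\theta/2)-2\sinh(\theta/2)\big).$$

The unique maximum is at $\theta=\log3$, which is interior to $\Theta$. At that point $\sinh\theta=4/3$, $\cosh\theta=5/3$, $\psi=\log9$ and $\psi''=-1$. For any positive continuous function $\omega$ on $\Theta$, (12) and Laplace's method give

$$\int_{T_d}^{20\nu}\omega(\theta)\,(z^a\ell_k^2)^2e^{-z}dz\ \sim\ \int_\Theta\frac{\omega(\theta)e^{\nu\psi(\theta)}}{4\pi^2\nu\sinh\theta}\,d\theta\ \sim\ \frac34\,\frac{9^\nu\,\omega(\log3)}{(2\pi\nu)^{3/2}}\ \sim\ \frac{64}{81}\,\omega(\log3)\,J_d.\tag{13}$$

Taking $\omega=(1-e^{-2\theta})^{-2}$ and using (10) proves (b). In the same way, this range contributes $O(\int_\Theta e^{\nu\psi/2}d\theta)=O(3^\nu\nu^{-1/2})$ to (c).

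For (d), fix $s$, put $Z_s=\sum_{i=0}^s9^{-i}$, and let

$$p=\frac{z^a}{Z_s}\Big(\sum_{i=0}^s3^{-i}\ell_{k-i}\Big)^2.$$

Orthonormality gives $\int_0^\infty pe^{-z}dz=1$. Apply (11), and then (13) with $\omega=Z_s^{-2}(\sum_{i\leqslant s}3^{-i}e^{-i\theta})^4$. This gives

$$\liminf_{d\to\infty}\frac1{J_d}\int_0^\infty p^2e^{-z}dz\geqslant\frac{64}{81}Z_s^2.$$

Since $Z_s\to9/8$, letting $s$ grow slowly with $d$ proves (d). $\square$

*Proof of Theorem 5.1.* For a probability measure and a polynomial $p$, call $\mathbb Ep^2/(\mathbb E|p|)^2$ the *moment ratio*. For nonnegative $p$, it equals $1+\operatorname{Var}(p)/(\mathbb Ep)^2$.

*Lower bounds.* On the simplex $\{z\in\mathbb R^n:z\geqslant0,\sum_iz_i\leqslant1\}$, the variable $nz_1$ has density $(1-s/n)^{n-1}$ on $[0,n]$. As $n\to\infty$, its moments converge to those of the exponential distribution. Testing with $p_d(nz_1)$ from Lemma A.2(d) gives the lower bounds in (i) and (iii).

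*Reduction to one dimension.* We use the localization theorem of [22]. Let $S$ be compact and convex, and let $\phi_1,\phi_2$ be continuous on $S$. Consider the log-concave probability measures supported in $S$ with $\mathbb E\phi_1\geqslant0$. If there is one, then $\mathbb E\phi_2$ is maximized among them by a point mass or by a measure with log-affine density on a segment in $S$.

Normalize $\int|p|\,d\mu=1$, and take $\phi_1=1-|p|$ and $\phi_2=p^2$. The maximizer has a moment ratio at least as large as that of $\mu$. Restriction to a segment in $S$ preserves the degree bound and nonnegativity. A point mass has ratio one. After an affine change of variable, it therefore suffices to treat the uniform measure on an interval and the measures

$$\mu_L(dz)=\frac{e^{-z}\,dz}{1-e^{-L}}\quad\text{on }[0,L].$$

*Short intervals.* On any interval $I$, expansion in Legendre polynomials gives $\max_Ip^2\leqslant\nu^2|I|^{-1}\int_Ip^2$. It follows that

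$$\max_I|p|\leqslant\frac{\nu^2}{|I|}\int_I|p|.\tag{14}$$

The moment ratio is at most $\max|p|/\mathbb E|p|$. For the uniform measure, it is thus at most $\nu^2$.

Write $T=T_d$. The density of $\mu_L$ is at least $e^{-L}/L$, so for $L\leqslant T$ the ratio is at most $\nu^2e^T$. This is $o(J_d)$, because $e^{2.1}<9$.

Now let $L>T$, and normalize $\int_0^L|p|e^{-z}dz=1$. The ratio is at most $\int_0^Lp^2e^{-z}dz$. By (14), the interval $[0,T]$ contributes at most $\max_{[0,T]}|p|\leqslant\nu^2e^T=o(J_d)$. It remains to bound the integral over $[T,L]$, uniformly in $L$.

For $P\in\mathcal G_d$ and $z\geqslant0$, Cauchy–Schwarz gives $P(z)\leqslant M_d(z)\int_0^\infty P(s)e^{-s}ds$. By Lemma A.2(a), the range $s>T$ therefore carries an $o(1)$ fraction of this integral. Hence, uniformly in $P$ and $z$,

$$P(z)\leqslant(1+o(1))\,M_d(z)\int_0^{T_d}P(s)e^{-s}ds.\tag{15}$$

(i): Suppose that $p\geqslant0$ on $[0,L]$. The Markov–Lukács theorem [21, Theorem 1.21.1] gives $p=A_1^2+z(L-z)A_2^2$ for even $d$, and $p=zA_1^2+(L-z)A_2^2$ for odd $d$. Each term has degree at most $d$. In both cases,

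$$p(z)=P_1(z)+\frac{L-z}{z}P_2(z),\qquad P_1,P_2\in\mathcal G_d.$$

For $0<s\leqslant T\leqslant z\leqslant L$, we have $0\leqslant(L-z)/z\leqslant(L-s)/s$. Applying (15) to $P_1$ and $P_2$ gives

$$p(z)\leqslant(1+o(1))M_d(z)\int_0^Tp(s)e^{-s}ds\leqslant(1+o(1))M_d(z)\qquad(T\leqslant z\leqslant L).$$

By Lemma A.2(b), $1+\kappa_d^2\leqslant(1+o(1))J_d$.

(iii): Let $p$ have any sign. Applying (14) to unit intervals inside $[0,T]$ gives $|p(z)|e^{-z}\leqslant e\nu^2$ there. Hence $\int_0^Tp^2e^{-2z}dz\leqslant e\nu^2$.

The polynomial $P(s)=p(s/2)^2$ belongs to $\mathcal G_{2d}$, and $T_{2d}\leqslant2T$. So (15) in degree $2d$ gives $p(z)^2\leqslant O(\nu^2)M_{2d}(2z)$. By Lemma A.2(c),

$$\int_T^Lp^2e^{-z}dz\leqslant O(\nu^2)\int_{T_{2d}}^\infty M_{2d}(s)e^{-s/2}ds=O(d^{3/2}9^d).$$

(ii): Let $Y$ be a nonnegative concave function of a log-concave random variable. By Prékopa's theorem, $s\mapsto\mathbb P(Y\geqslant s)$ is log-concave, and it equals one at zero. Hence $\mathbb P(Y\geqslant s+s')\leqslant\mathbb P(Y\geqslant s)\mathbb P(Y\geqslant s')$ for $s,s'\geqslant0$. Integrating over $s$ and $s'$ gives $\mathbb EY^2\leqslant2(\mathbb EY)^2$. This shows $\kappa_1\leqslant1$, and the polynomials $nz_1$ on simplices give equality in the limit.

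For $d=2$, a nonnegative polynomial on $[0,L]$ is the square of an affine function plus a nonnegative multiple of $z(L-z)$. Standard deviation is subadditive, so it suffices to bound each term's standard deviation by a multiple of its mean. For the concave term, the multiple is one.

For the square we use Murawski's theorem [16]: among real log-concave random variables $Z$, the ratio $\mathbb EZ^4/(\mathbb EZ^2)^2$ is maximized by a shifted exponential. Up to scaling, $Z=E-1+s$ with $E$ standard exponential. The second, third and fourth central moments of $E$ are $1$, $2$ and $9$, so

$$\frac{\operatorname{Var}(Z^2)}{(\mathbb EZ^2)^2}=\frac{8+8s+4s^2}{(1+s^2)^2}.$$

The derivative in $s$ has the sign of $2-(1+s)^3$. The maximum is thus at $s=2^{1/3}-1$, and it equals the square of the stated value of $\kappa_2$. The polynomials $(nz_1-1+s)^2$ on simplices attain it in the limit. $\square$

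*Proof of Corollary 6.1.* Let $g^*$ be the projection of $f^*$. Then

$$\mathbb E\|\widehat f_N-g^*\|^2=\frac1N\sum_{i=1}^D\operatorname{Var}\pi_i(\xi_1)\leqslant\frac{BD}N.$$

By Markov's inequality, $\|\widehat f_N-g^*\|\leqslant\rho_N$ with probability at least $1-\delta$. Assumption 4.1 holds on this event.

(i): On the same event, every $u\in\mathcal P$ satisfies

$$\langle\widehat f_N,u\rangle\geqslant\langle g^*,u\rangle-\rho_N\sigma(u)\geqslant(b/\kappa-\rho_N)\sigma(u).$$

The assumption on $N$ says that $2\rho_N\leqslant b/\kappa$. Hence $\rho^\star\geqslant\rho_N$.

(ii): Take $u\in\mathcal P$ with $\sigma(u)=1$ and $\langle1,u\rangle=1/\kappa$. Then $u(\xi_1)$ has mean at most $B/\kappa$ and variance at most $B$. By Chebyshev's inequality, with probability at least $1-\delta$,

$$\rho^\star\leqslant\langle\widehat f_N,u\rangle\leqslant\frac B\kappa+\sqrt{\frac B{\delta N}}<\rho_N.$$

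The last inequality is the assumption on $N$. A union bound with the first event completes the proof. $\square$
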